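# The Price of Transitivity in Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players learn a shared classifier from $O(\ln k)$ times the samples that one player needs. We show that this overhead cannot be extended from classifiers to rankings. Each player supplies noise-free comparisons of two independent items from its own distribution. One score function, from a class of VC dimension $d\ge k$, decides all comparisons without ties. For a fixed target error $\epsilon$, personalized rankings have $O(\ln k)$ overhead, and so does a shared comparison rule that may contain cycles. For a shared *ranking*, even one outside the class, we prove that the worst-case overhead is $\Theta(k)$ when $\epsilon<1/4$ and $\tilde O(\sqrt k)$ when $\epsilon>1/4$. Every fixed advantage over random guessing has a polynomial price: at $\epsilon=1/2-\gamma$, the overhead lies between $k^{\Omega(\gamma/\ln^2(1/\gamma))}$ and $k^{O(\gamma)}$.

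## 1 Introduction

A committee of reliable judges can settle a yes-or-no question by voting. Condorcet's paradox warns that the same committee may fail to rank a list of candidates, since its pairwise votes can form a cycle. We ask what this failure costs when the judges are hypotheses learned from data.

Suppose that $k$ hospitals draw on one waiting list and need a common priority score for their patients. Or suppose that $k$ communities of users compare responses of a language model, and one reward function is to be fitted for all of them. Assume the most favorable case, in which the parties see different items but agree on the correct order. We want to learn an order that is accurate for each party.

For classification, Blum, Haghtalab, Procaccia, and Qiao [5] introduced this problem. They measured its cost by the *overhead*, the factor by which the total sample size exceeds that of a single player. Collecting a full training set from everyone has overhead about $k$. They obtained overhead $O(\ln k)$ in the *personalized* setting, where each player receives its own hypothesis, and $O(\ln^2 k)$ in the *centralized* setting, where all players share one. The second bound was later improved to $O(\ln k)$ [6, 14].

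These centralized algorithms end with a majority vote. Applied to comparisons, they return a rule that is accurate for everyone but need not be an order. One might expect to remove its cycles at a small cost, since a perfect order exists. We show that no algorithm can do so. Transitivity separates the personalized and centralized overheads exponentially.

### 1.1 Overview of Results

The error of a ranking on a player is the probability that it misorders two random items of that player. Random guessing has error $1/2$. The table gives the worst-case overhead over classes of VC dimension $d\ge k$, for fixed $\epsilon$ and large $k$.

| Output | Target error | Overhead |
|---|---|---|
| One ranking per player | any $\epsilon>0$ | $O(\ln k)$ [5] |
| One comparison rule, cycles allowed | any $\epsilon>0$ | $O(\ln k)$ [6, 14] |
| One ranking | $\epsilon<1/4$ | $\Theta(k)$ |
| One ranking | $\epsilon>\frac12(1-\frac1t)$, integer $t\ge2$ | $\tilde O(k^{1/t})$ |
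| One ranking | $\epsilon=1/2-\gamma$ | at least $k^{\Omega(\gamma/\ln^2(1/\gamma))}$ |

In Section 3 we prove the $\tilde O(k^{1/t})$ bound (Theorem 3.1). The algorithm learns a committee of rankings and merges them by a variant of QuickSort with soft thresholds.

In Section 4 we prove the lower bounds. Theorem 4.1 shows that, for fixed $\epsilon<1/4$, collaboration saves at most a constant factor. Together with the case $t=2$ above, this identifies $1/4$ as the threshold for linear overhead. Theorem 4.2 shows that even error $0.49$ requires polynomial overhead. Its exponent is optimal up to a factor of $O(\ln^2(1/\gamma))$.

The lower bounds apply to adaptive learners with arbitrary output functions, on classes constructed for the purpose. We make no claims about running time. We leave open the case $\epsilon=1/4$ and the exact exponents above it.

### 1.2 Related Work

The closest work concerns collaborative and multi-distribution learning. Polylogarithmic overhead is attainable even in agnostic classification, using randomized predictors [15, 21]. Lower bounds proportional to $kd$ are known for deterministic proper agnostic learning [21] and under bounded label noise [10]. Larsen et al. [13] prove computational hardness of derandomization when players disagree on labels. Our bounds need neither noise, disagreement, nor membership of the output in the class.

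Our sampling model is the noise-free case of the ranking model of Clémençon et al. [8]. Reductions from ranking to classification [1, 3] turn a comparison rule into an order on a given list, with a constant-factor loss. Our results rule out a sample-efficient analogue that produces one order for $k$ populations. Alon et al. [2] extend supermajority comparisons to linear orders in a model of learning from counterexamples.

Several of our tools have earlier sources. The constant $1/4$ comes from the theory of nontransitive dice [17, 19]. The construction in Section 4.2 builds on Tversky's lexicographic semiorders [18], and its analysis uses Gromov's waist inequality [9, 12]. We hide information with random polynomials, as in secret sharing [16]. The upper bound uses Clarkson's doubling technique [7], random cuts as in directed low-diameter decompositions [4], and independent rounding as in [13]. Its exponent was suggested by a theorem of Keevash et al. [11]: an $N$-vertex digraph splits into $t$ acyclic sets if its girth exceeds $N^{1/t}$ by a polylogarithmic factor.

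## 2 Model

Let $\mathcal X$ be a Borel subset of a Euclidean space. A *ranking* is a measurable score function $g:\mathcal X\to\mathbb R$. The VC dimension of a class $\mathcal F$ of rankings is that of the comparison rules $(x,y)\mapsto\mathbb I[f(x)<f(y)]$, $f\in\mathcal F$. We make the usual measurability assumptions on $\mathcal F$.

There are $k$ players with distributions $D_1,\dots,D_k$ on $\mathcal X$, and a target $f^*\in\mathcal F$. We assume there are no ties: $f^*(x)$ has no atoms under any $D_i$. A *sample* from player $i$ consists of two independent draws from $D_i$, listed as $(x^-,x^+)$ so that $f^*(x^-)<f^*(x^+)$. The error of $g$ is its Kendall distance from the target,
$$\mathrm{err}_i(g)=\Pr[g(x^-)>g(x^+)]+\tfrac12\Pr[g(x^-)=g(x^+)].$$

A learner knows $\mathcal F$ and chooses adaptively which player supplies each sample. With probability at least $0.9$, a *personalized* learner must return $g_1,\dots,g_k$ with $\mathrm{err}_i(g_i)\le\epsilon$ for all $i$. A *centralized* learner must do so with $g_1=\dots=g_k$. The outputs need not lie in $\mathcal F$.

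Let $m(k,d,\epsilon)$ be the least $m$ such that every class of VC dimension at most $d$ has a centralized learner drawing at most $m$ samples. Overhead is measured against the single-player bound $(d/\epsilon)\ln(1/\epsilon)$. Taking a full training set from each player and returning a consistent member of $\mathcal F$ gives
$$m(k,d,\epsilon)=O\Big(\frac k\epsilon\Big(d\ln\frac1\epsilon+\ln k\Big)\Big).\tag{1}$$
Throughout, $C$ denotes a sufficiently large absolute constant.

## 3 Sample Complexity Upper Bounds

We first record what follows from classification, and then turn to learning one ranking.

### 3.1 Personalized Setting

Randomly swapping the two items of a sample gives a realizable classification example on $\mathcal X\times\mathcal X$. The personalized algorithm of [5] returns members of the class, so it learns personalized rankings. For fixed $\epsilon$ it uses $O((d+k)\ln k)$ samples, because the number of players it tests halves in each round. Algorithm R2 of [14] learns one shared comparison rule within the same bound.

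### 3.2 Centralized Setting

**Theorem 3.1.** For all $k,d\ge1$, every integer $t\ge2$, and every $\alpha\in(0,1/2)$,
$$m\Big(k,d,\ \frac12\Big(1-\frac1t\Big)+\alpha\Big)=\tilde O\Big(\frac{t\,(d+k)\,k^{1/t}}{\alpha^4}\Big),$$
where $\tilde O$ hides factors polylogarithmic in $k$, $t$, and $1/\alpha$.

The algorithm gives each item a random score that, for most items, takes at most $t$ values. For a typical sample, the scores of $x^-$ and $x^+$ never coincide, and the second almost stochastically dominates the first. Two independent copies of a $t$-valued variable agree with probability at least $1/t$. This yields an advantage of about $1/(2t)$ over guessing.

We begin by learning a committee that is accurate on average for every player. Write $e_i(h)=\Pr[h(x^-)\ge h(x^+)]$ for a sample from player $i$.

---
**Algorithm 1** COMMITTEE$(\beta)$, with $B$ and $T$ as in Appendix A.1

1. Let $n_0=\lceil d/k\rceil$. Draw a training set of size $n_0$ from each player.
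2. For $\tau=1,\dots,T$:
   - Choose $h_\tau\in\mathcal F$ that strictly orders every training sample correctly.
   - Draw one fresh test sample from each player. If $h_\tau(x^-)\ge h_\tau(x^+)$, double that player's training set with new samples.
   - Abort instead if the total training size would exceed $n_0B$.
3. Return $h_1,\dots,h_T$.

---

Guarantees of the following type are known up to logarithmic factors [20]. Appendix A.1 gives a direct proof.

**Lemma 3.2.** For $\beta\in(0,1)$, Algorithm 1 draws $O\big(\frac{d+k}\beta\ln^2\frac{2k}\beta\big)$ samples. With probability at least $0.97$, it returns a committee with $\frac1T\sum_\tau e_i(h_\tau)\le\beta$ for all $i$.

Given the committee, let $\phi_\ell(x)$ be the fraction of its members with $h(x)>h(\ell)$. Set
$$s=\lceil16/\alpha\rceil,\qquad N=2ks\lceil\log_2(100k)\rceil,\qquad\kappa=4\ln(N+1),$$
$$w=\frac{(\alpha/(800k))^{1/t}}{16\kappa(\log_2N+3)},\qquad\sigma=\frac{\alpha w}{4t},\qquad\beta=\frac{\alpha\sigma}{64s}.$$
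Note that $w\le1/20$ and $\sigma\le w/2$.

---
**Algorithm 2** CENTRALIZED RANKING

1. Run COMMITTEE$(\beta)$.
2. Draw $\lceil\log_2(100k)\rceil$ groups of $s$ samples from each player. Call the $N$ items obtained *landmarks*.
3. Build a binary tree whose root holds all landmarks. A node holding none is a leaf. At a node holding $S\ne\emptyset$:
   - Choose any pivot $\ell\in S$. Draw $\rho\in[1/8,3/8]$ with density proportional to $e^{-\kappa\rho}$.
   - If at most half of $S$ has $\phi_\ell<1/2$, set $\theta=\rho$. Otherwise set $\theta=1-\rho$.
   - The left child holds the members of $S\setminus\{\ell\}$ with $\phi_\ell\le\theta+2w$. The right child holds those with $\phi_\ell\ge\theta-2w$.
4. An item $x$ walks down the tree, moving right with probability $(\phi_\ell(x)-\theta+w)/(2w)$, clipped to $[0,1]$. Its random score $G(x)$ is the position of its leaf, counted from the left.
5. Return the deterministic ranking obtained from $G$ by Lemma 3.5.

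---

A node is *critical* for $x$ if the walk of $x$ can reach it and $|\phi_\ell(x)-\theta|\le2w$. At other reachable nodes the move is deterministic. Call $x$ *regular* if it has fewer than $t$ critical nodes. A regular item can reach at most $t$ leaves.

Write $x\to y$ if at most a $\sigma$ fraction of the committee has $h(x)\ge h(y)$. Then
$$x\to y\quad\Longrightarrow\quad\phi_\ell(y)\ge\phi_\ell(x)-\sigma\quad\text{for every }\ell.\tag{2}$$
A pair $(x,y)$ is *bridged* if $x\to z\to y$ for some landmark $z$.

**Lemma 3.3.** Fix the tree. If $(x,y)$ is bridged and $x$ is regular, then independent walks satisfy
$$\Pr[G(x)\ge G(y)]\le\frac12\Big(1-\frac1t\Big)+\frac\alpha4.$$

*Proof.* Let $x\to z\to y$. We show by induction that every node reachable by both $x$ and $y$ holds $z$. This is true at the root. At such a node, suppose first that the pivot is $z$. Then $\phi_z(x)\le\sigma\le\theta-w$ and $\phi_z(y)\ge1-\sigma\ge\theta+w$, so no child is reachable by both items.

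Suppose the pivot is $\ell\ne z$. If $x$ can move right, then $\phi_\ell(x)>\theta-w$, and (2) puts $z$ in the right child. If $y$ can move left, then $\phi_\ell(y)<\theta+w$, and (2) puts $z$ in the left child. This completes the induction. Since leaves hold no landmarks, $G(x)\ne G(y)$ always.

Now couple the walk of $y$ with a second walk of $x$, of score $G'(x)$, by using the same uniform random number at each node. We have $\phi_\ell(y)\ge\phi_\ell(x)-2\sigma$. At a noncritical node, if $x$ moves right then so does $y$, because $2\sigma\le w$. At a critical node, $x$ moves right and $y$ moves left with probability at most $\sigma/w$. Hence
$$\Pr[G'(x)>G(y)]\le t\sigma/w=\alpha/4.$$

Finally, $G(x)$ and $G'(x)$ are independent and identically distributed on at most $t$ values, so $\Pr[G(x)>G'(x)]\le\frac12(1-\frac1t)$. The event $G(x)>G(y)$ implies one of these two events. $\square$

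**Lemma 3.4.** Fix the committee, the landmarks, and an item $x$. Over the choice of the tree, $x$ is irregular with probability at most $\alpha/(800k)$.

*Proof.* At a node with $\theta=\rho$, call the left child *small* and set $\psi=\phi_\ell(x)$. Otherwise call the right child small and set $\psi=1-\phi_\ell(x)$. Since $3/8+2w<1/2$, the small child holds at most $|S|/2$ landmarks.

A reachable node is critical exactly when $|\rho-\psi|\le2w$. Say that it is *touched* if $\rho\ge\psi-2w$. A touched node is either critical or sends $x$ to its small child. The density of $\rho$ at $u\in[1/8,3/8]$ equals $\kappa(\Pr[\rho\ge u]+1/N)$. Therefore, given all earlier choices,
$$\Pr[\text{critical}]\le4w\kappa\big(\Pr[\text{touched}]+1/N\big).\tag{3}$$

A *run* starts at a node and follows the deterministic moves of $x$ until it meets a critical node or a leaf. It contains at most $N$ internal nodes, of which at most $\log_2N+2$ are touched. Summing (3), it ends at a critical node with conditional probability at most
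$$p=4w\kappa(\log_2N+3).$$

Expose the runs one at a time, starting from the root. Each critical node starts at most two new runs. If $x$ is irregular, then $t$ of the first $2t-1$ runs end at critical nodes. This has probability at most $\binom{2t-1}tp^t\le(4p)^t=\alpha/(800k)$. $\square$

The last step removes the randomness of the walks. Its proof appears in Appendix A.2.

**Lemma 3.5.** Let $G$ be a random score, with errors computed using independent randomness for the two items. From $O(k\ln^2(2k)/\alpha^2)$ further samples, one can find a ranking $g$ such that, with probability at least $0.98$, $\mathrm{err}_i(g)\le\mathrm{err}_i(G)+\alpha/4$ for all $i$.

*Proof of Theorem 3.1.* Condition on a committee as in Lemma 3.2. By Markov's inequality, a sample from any player fails to satisfy $x^-\to x^+$ with probability at most $\beta/\sigma$.

Consider one group of $2s$ landmarks from player $i$, and a fresh sample from that player. With probability $1/(s+1)$, no landmark of the group lies between the two fresh items in the target order. The landmarks and the fresh items, before sorting, form $4s$ pairs of independent draws from $D_i$. Thus the group fails to bridge the sample with probability at most
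$$\frac1{s+1}+\frac{4s\beta}\sigma\le\frac\alpha8.$$
So with probability at least $1/2$, the group bridges all but an $\alpha/4$ fraction of the player's samples. The groups are independent, and with probability at least $0.99$ every player has such a group.

By Lemma 3.4 and Markov's inequality, with probability at least $0.99$ the irregular items have mass at most $\alpha/8$ under every $D_i$. Then $x^-$ is irregular with probability at most $\alpha/4$. Lemma 3.3 now gives
$$\mathrm{err}_i(G)\le\frac12\Big(1-\frac1t\Big)+\frac{3\alpha}4\quad\text{for all }i,$$
and Lemma 3.5 gives the claimed error. The total failure probability is at most $0.07$. The sample bound follows from $1/\beta=\tilde O(tk^{1/t}/\alpha^4)$. $\square$

For $\gamma\le1/8$, taking $t=\lfloor1/(4\gamma)\rfloor$ and $\alpha=\gamma$ achieves error $1/2-\gamma$ with exponent $1/t\le8\gamma$.

## 4 Sample Complexity Lower Bounds

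Section 4.1 gives a general reduction and uses it to prove linear overhead below $1/4$. Section 4.2 applies the same reduction to every error below $1/2$.

### 4.1 Tight Lower Bound Below One Quarter

**Theorem 4.1.** For every $\epsilon\in(0,1/4)$ there are $c_\epsilon>0$ and $k_\epsilon$ such that
$$m(k,d,\epsilon)\ge c_\epsilon kd\qquad\text{whenever }k\ge k_\epsilon\text{ and }d\ge C\ln(2k).$$
For $\epsilon\le0.1$, one can take $k_\epsilon=2$ and $c_\epsilon=1/(C\epsilon)$.

For fixed $\epsilon$ this matches (1). In the hard instances, the players' comparisons appear to form a cycle. The cycle is in fact broken at one place, where a few players draw from a hidden subset of the items. Locating that place takes $\Omega(d)$ samples from those players. Until then, the learner must order the apparent cycle, and some player suffers.

**Designs.** A *design* consists of:

- A finite vertex set $V$ and $k$ *chains*. Chain $i$ is a sequence of distinct vertices with a probability distribution $P_i$ on them.
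- Integers $H,L\ge1$ and, for each $c\in[L]$, a *repair*. A repair is a function $\pi_c:V\times\{0,\dots,H\}\to\mathbb Z$ together with *marks* $\mu_c(i,v)\in\{0,\dots,H\}$. We require that $\pi_c(v,\mu_c(i,v))$ strictly increases along every chain $i$.

The *exposure* of the design is $\max_i\Pr[\mu_c(i,v)\ne0]$, where $c$ is uniform and $v\sim P_i$.

A *die* is a probability distribution on $\mathbb R$. For independent $Z\sim\nu$ and $Z'\sim\nu'$, let $\mathrm{inv}(\nu,\nu')=\Pr[Z>Z']+\frac12\Pr[Z=Z']$. Given dice $(\nu_v)_{v\in V}$, the *cost* of chain $i$ is
$$2\sum_{v\text{ before }v'}P_i(v)P_i(v')\,\mathrm{inv}(\nu_v,\nu_{v'}).$$
The *value* of the design is the infimum, over all assignments of dice, of the largest cost of a chain.

Adding independent Gaussian noise of vanishing variance preserves costs in the limit. When bounding the value, we may therefore assume that the dice are *smooth*, meaning that their distribution functions are continuous and strictly increasing.

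**Reduction Lemma.** Suppose a design with $k$ chains has value greater than $\epsilon$ and exposure at most $\lambda$. If $d\ge C\ln(2H)\ln(2L)$, then
$$m(k,d,\epsilon)\ge\frac d{C\lambda\ln(2H)}.$$

*Proof.* Let $\Delta\ge\max\{6,\log_2L\}$ be an integer, and let $q>H$ be a large prime. We use the following distribution of hard instances.

- *Items.* $\mathcal X=V\times\mathbb F_q\times\mathbb F_q\times[0,1)$.
- *Class.* For $c\in[L]$ and a polynomial $p$ over $\mathbb F_q$ of degree less than $\Delta$, let $f_{c,p}(v,a,b,s)=\pi_c(v,j)+s$. Here $j=b-p(a)$ if this lies in $\{1,\dots,H\}$, and $j=0$ otherwise.
- *Target.* $f^*=f_{c,p}$, with $c$ and $p$ uniform and independent.
- *Player $i$.* Draw $v\sim P_i$, and draw $a$ and $s$ uniformly. If $\mu_c(i,v)\ne0$, call the draw *marked* and set $b=p(a)+\mu_c(i,v)$. Otherwise draw $b$ uniformly.

The coordinate $s$ excludes ties. Appendix B shows that the class has VC dimension at most $C_0\Delta\ln(2H)$ for an absolute constant $C_0$. We may therefore take $\Delta=\lfloor d/(C_0\ln(2H))\rfloor$. Fix a learner that draws at most $n=\lfloor\Delta/(16\lambda)\rfloor$ samples. We show that it succeeds with probability below $1/2$.

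Define a *null experiment*, in which $b$ is always uniform and each pair is sorted by position in the chain and then by $s$. We can run the learner there, extending it arbitrarily to impossible transcripts. We still draw $c$ and use it to define marked draws, although it has no effect on the samples.

For a ranking $g$, let $I$ be a player with the largest null error, and let $e$ be that error. Both depend only on $g$. Taking $\nu_v$ to be the law of $g(v,a,b,s)$ for uniform $a,b,s$ shows that $e$ is at least the value of the design. Write this value as $\epsilon+\zeta$, where $\zeta>0$.

In either experiment, after the learner returns $g$, draw two more samples from player $I$. Let $Y_1,Y_2\in\{0,\frac12,1\}$ be the losses of $g$ on them. Let $A$ be the event that the learner's own samples contain at most $\Delta-4$ marked draws, and put
$$W=\mathbb I[A]\,(Y_1-e)(Y_2-e).$$
In the null experiment, $\mathbb E[W]=0$. Moreover, $c$ is independent of the run, so the learner makes at most $2n\lambda$ marked draws in expectation. Hence $\Pr[A^c]\le2n\lambda/(\Delta-3)\le1/4$.

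We now couple the experiments. First alter the real one by sorting its pairs with the null rule. This changes nothing unless an unmarked draw has $b-p(a)\in\{1,\dots,H\}$, which has probability at most $(2n+4)H/q$.

In the altered experiment, $p$ affects only the marked draws. Its values at any $\Delta$ distinct points are independent and uniform. So the altered and null experiments can be coupled to agree until a value of $a$ repeats or the $(\Delta+1)$-st marked draw occurs. The event $A$ is decided before that draw. On $A$, that draw never occurs, even counting the four extra items. Thus $(\mathbb I[A],W)$ agrees in the real and null experiments except with probability at most
$$\xi=\frac{(2n+4)^2+(2n+4)H}q.$$

In the real experiment, given the instance and the learner's run, $Y_1$ and $Y_2$ are independent with mean $\mathrm{err}_I(g)$. Since $|W|\le1$,
$$\mathbb E\big[\mathbb I[A]\,(\mathrm{err}_I(g)-e)^2\big]=\mathbb E[W]\le2\xi.$$
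Success requires $e-\mathrm{err}_I(g)\ge\zeta$. Its probability is therefore at most $1/4+\xi+2\xi/\zeta^2$. This is below $1/2$ for a large $q$ that does not depend on the learner. $\square$

*Proof of Theorem 4.1.* Let $V=\mathbb Z_k$. Chain $i$ is $(i+1,\dots,i+R)$ for some $R\le k$, with the same sequence of weights in every chain. Take $H=1$, with one repair for each $c\in\mathbb Z_k$:
$$\pi_c(c+j,0)=j,\qquad\pi_c(c+j,1)=j-k\qquad(1\le j\le k).$$
If a chain contains $c$ before its last position, give mark $1$ to its vertices up to and including $c$. All other marks are $0$. Every chain is then increasing, and the exposure is at most $R/k$. It remains to choose the weights.

*The case $\epsilon\le0.1$.* Take $R=2$ and weights $(5\epsilon,1-5\epsilon)$. The exposure is $5\epsilon/k$. We use the classical argument for nontransitive dice. Among smooth dice, let $\nu_v$ have the largest median. It exceeds that median with probability $1/2$, and $\nu_{v+1}$ falls below it with probability at least $1/2$. Hence $\mathrm{inv}(\nu_v,\nu_{v+1})\ge1/4$. The value is at least $\frac52\epsilon(1-5\epsilon)>\epsilon$, and the Reduction Lemma gives $\Omega(kd/\epsilon)$.

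*General $\epsilon<1/4$.* Now we need error close to $1/4$ over all the pairs of a chain. Put $\eta=1/4-\epsilon$, and define a discrete logistic distribution by
$$F_0=\tfrac12,\qquad F_j=F_{j-1}+\eta F_{j-1}(1-F_{j-1}),\qquad\omega_j=F_j-F_{j-1}\qquad(j\in\mathbb Z).$$
The map $x\mapsto x+\eta x(1-x)$ is an increasing bijection of $(0,1)$ without fixed points. So $F_j$ increases from $0$ to $1$, and $\sum_j\omega_j=1$. Also $\omega_j\le\eta/4$, and
$$\omega_{j+1}-\omega_j=\eta\,\omega_j(1-F_j-F_{j-1}).\tag{4}$$

Fix smooth dice, indexed periodically by $\mathbb Z$. Let $p_j=\nu_j((\theta,\infty))$ and $\bar p_i=\sum_j\omega_jp_{i+j}$. By continuity, we can choose $\theta$ so that $\min_i\bar p_i=1/2$. After a rotation, $\bar p_0=1/2$. By (4),
$$\sum_{j<l}\omega_j\omega_l(p_j-p_l)=\sum_j\omega_j(1-F_j-F_{j-1})\,p_j=\frac{\bar p_{-1}-\bar p_0}\eta\ge0.$$
Since $2p_j(1-p_l)=p_j(1-p_l)+p_l(1-p_j)+(p_j-p_l)$, it follows that
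$$2\sum_{j<l}\omega_j\omega_l\,p_j(1-p_l)\ \ge\ \sum_{j\ne l}\omega_j\omega_l\,p_j(1-p_l)\ \ge\ \frac14-\frac14\sum_j\omega_j^2\ \ge\ \frac14-\frac\eta{16}.$$

Choose an interval of indices, depending only on $\eta$, outside which $\omega$ has mass at most $\eta/4$. Let $R$ be its length, and use the renormalized $\omega_j$ as the weights. Truncation lowers the left side by at most $\eta/2$, and renormalization only raises it. Since $\mathrm{inv}(\nu_j,\nu_l)\ge p_j(1-p_l)$, some chain has cost at least $1/4-9\eta/16>\epsilon$. The Reduction Lemma gives $\Omega(kd/R)$ for all $k\ge R$. $\square$

### 4.2 Lower Bound for Beating Random Guessing

**Theorem 4.2.** Let $\gamma\in(0,1/2)$, $J=\lceil\log_2(1/\gamma)\rceil$, and $K=12J^22^J=O(\gamma^{-1}\ln^2(1/\gamma))$. If $k\ge(2K)^K$ and $d\ge C\ln k$, then
$$m\big(k,d,\tfrac12-\gamma\big)\ge\frac{d\,k^{1/K}}{CK\ln K}.$$

The proof of Theorem 4.1 used one quantile, the median. To approach $1/2$, we force two dice that ought to be ordered to share many quantiles. We use the following theorem, in which $\mathcal N_n$ is the standard Gaussian measure on $\mathbb R^n$ and $B^n$ is the Euclidean unit ball.

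**Gaussian waist inequality** (Gromov [9]; see [12, Theorem 1.1]). For $1\le r\le n$ and every continuous $f:\mathbb R^n\to\mathbb R^r$, some fiber $E=f^{-1}(u)$ satisfies $\mathcal N_n(E+\rho B^n)\ge\mathcal N_r(\rho B^r)$ for all $\rho>0$.

**A digraph of approximate comparisons.** Fix integers $r\ge1$ and $L\ge\max\{4,r\}$. Let $M=(L+4)^2$ and $V_r=\{0,\dots,M\}^{3r}$. The digraph $\Gamma_r$ on $V_r$ has an arc $(v,v')$ if, for some coordinate $j$,
$$v'_j-v_j\ge L\qquad\text{and}\qquad|v'_l-v_l|\le4\ \text{ for all }l<j.$$
It has at most $(M+1)^{6r}\le(L+5)^{12r}$ arcs.

For $c\in[L]$, let $\prec_c$ order $V_r$ lexicographically by the vector $(\lfloor(v_l+c)/L\rfloor)_l$, breaking ties arbitrarily. This order can reverse an arc only if the floors differ in some coordinate $l<j$. For each $l$, that happens for at most four values of $c$. So *each arc is reversed by at most $12r$ of the $L$ orders*.

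**Lemma 4.3.** For all smooth dice on $V_r$, some arc $(v,v')$ of $\Gamma_r$ has
$$\mathrm{inv}(\nu_v,\nu_{v'})\ge\frac12-\frac1{2(r+1)}.$$

*Proof.* For $z\in[0,M]^{3r}$, round each coordinate independently to an adjacent integer, preserving its mean. Let $\nu_z$ be the resulting mixture of dice. Let $Q(z)\in\mathbb R^r$ list its quantiles at levels $\frac1{r+1},\dots,\frac r{r+1}$. The distribution function of $\nu_z$ is strictly increasing, and jointly continuous in $z$ and its argument. Hence $Q$ is continuous.

Let $\Psi:\mathbb R^{3r}\to(0,M)^{3r}$ apply $M$ times the standard normal distribution function to each coordinate. It carries Gaussian measure to uniform measure and is $(M/\sqrt{2\pi})$-Lipschitz. Apply the waist inequality to $Q\circ\Psi$ with $\rho=\sqrt{2\pi}/M$. We obtain a fiber of $Q$ whose $1$-neighborhood $U$ in the cube has volume at least $M^{3r}\mathcal N_r(\rho B^r)$.

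The ball $\rho B^r$ contains a cube of side $2\rho/\sqrt r$, so
$$\mathcal N_r(\rho B^r)\ge\Big(\frac2{M\sqrt r}\Big)^re^{-\pi/M^2}\ge(M\sqrt r)^{-r}.$$
Consequently $\mathrm{vol}(U)\ge(L+4)^{4r}r^{-r/2}>(L+4)^{3r}$. Reduction modulo $L+4$ cannot be injective on a set of this volume. Thus there are distinct $y,y'\in U$ with $y'-y\in(L+4)\mathbb Z^{3r}$. Name them so that $y'$ is larger in the first coordinate where they differ.

Choose $z,z'$ in the fiber within distance $1$ of $y,y'$, respectively. Any roundings $v$ of $z$ and $v'$ of $z'$ are within $2$ of $y$ and $y'$ in each coordinate. Therefore $(v,v')$ is always an arc.

The common quantiles of $\nu_z$ and $\nu_{z'}$ divide the line into $r+1$ intervals, each of mass $1/(r+1)$ under both dice. Hence
$$\mathrm{inv}(\nu_z,\nu_{z'})\ge\binom{r+1}2\frac1{(r+1)^2}=\frac12-\frac1{2(r+1)}.$$
The left side is an average of $\mathrm{inv}(\nu_v,\nu_{v'})$ over arcs, which proves the lemma. $\square$

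A chain with two equally weighted vertices draws different vertices only half of the time. We therefore apply the lemma recursively within each half. Deeper levels account for fewer pairs, so they need fewer quantiles.

*Proof of Theorem 4.2.* Let $L=\lfloor k^{1/K}\rfloor-5$, so that $L\ge K+1$ and $L\ge k^{1/K}/2$. Set $r_j=J2^{J-j}$ for $0\le j<J$, and let $V=V_{r_0}\times\dots\times V_{r_{J-1}}$. Note that
$$\sum_{j<J}2^j\cdot12r_j=K.\tag{5}$$

*Chains.* Take a complete binary tree of depth $J$, and label each node at depth $j<J$ with an arc of $\Gamma_{r_j}$. Each leaf defines a vertex of $V$. Its $j$-th component is the tail of the arc at its depth-$j$ ancestor if the path turns left there, and the head otherwise. The leaves, from left to right and with uniform weights, form a chain. We use all such chains. By (5) there are at most $(L+5)^K\le k$ of them, and we repeat chains to obtain exactly $k$.

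*Repairs.* Let $<_c$ order $V$ lexicographically, using $\prec_c$ in each component. A chain is increasing under $<_c$ unless one of its labels is reversed. By (5), this happens for at most $K$ values of $c$. In particular, chain $i$ is increasing under $<_{h(i)}$ for some $h(i)\in[K+1]$.

Put $H=K+1$. Let $\pi_c(v,0)$ be the rank of $v$ under $<_c$, and let $\pi_c(v,h)$ be its rank under $<_h$ for $h\in[H]$. Give all vertices of chain $i$ mark $0$ if the chain is increasing under $<_c$, and mark $h(i)$ otherwise. This is a design with exposure at most $K/L$.

*Value.* Fix smooth dice on $V$. Working upward from the leaves, we assign a labeled tree and a die $\nu_u$ to every prefix $u$ of a vertex. A full vertex receives a single leaf and its given die. For a prefix $u$ of length $j<J$, apply Lemma 4.3 to $(\nu_{uv})_{v\in V_{r_j}}$ to obtain an arc $(v,v')$. Join the trees of $uv$ and $uv'$ under a root with this label, and set $\nu_u=(\nu_{uv}+\nu_{uv'})/2$. Thus $\nu_u$ is the average of the dice at the leaves of its tree.

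Consider the chain assigned to the empty prefix. Two independent uniform leaves separate at depth $j$ with probability $2^{-j-1}$. Given the node where they separate, they are independent and uniform in its two subtrees. The cost of the chain is therefore at least
$$\sum_{j<J}2^{-j-1}\Big(\frac12-\frac1{2r_j}\Big)=\frac12-\frac34\,2^{-J}>\frac12-\gamma.$$

Finally, $\ln(2H)\ln(2L)=O(\ln k)$. The Reduction Lemma applies with $\lambda=K/L$ and gives the theorem. $\square$

## References

[1] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

[2] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[3] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 2008.

[4] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

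[5] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[6] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[8] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[9] M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 2003.

[10] R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

[11] P. Keevash, Z. Li, B. Mohar, and B. Reed. Digraph girth via chromatic number. *SIAM Journal on Discrete Mathematics*, 2013.

[12] B. Klartag. Convex geometry and waist inequalities. *Geometric and Functional Analysis*, 2017. arXiv:1608.04121.

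[13] K. G. Larsen, O. Montasser, and N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.

[14] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[15] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[16] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[17] S. Trybuła. On the paradox of $n$ random variables. *Zastosowania Matematyki*, 1965.

[18] A. Tversky. Intransitivity of preferences. *Psychological Review*, 1969.

[19] Z. Usiskin. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics*, 1964.

[20] C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. arXiv:2506.17607, 2025.

[21] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## A Omitted Proofs from Section 3.2

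### A.1 Proof of Lemma 3.2

Set
$$u=2(d+k)\log_2(2eB)+16,\qquad T=\lceil2\ln(100kB)/\beta\rceil.$$
Choose an integer $B$ with $n_0B\ge100(kn_0+uT)$. Since $d+k\le2kn_0$, some $B=O(\frac k\beta\ln^2\frac{2k}\beta)$ suffices. The algorithm draws at most $n_0B+kT$ samples, which is within the claimed bound.

Draw each player's stream of training samples in advance. We claim that the following holds with probability at least $0.99$. For all positive multiples $n_1,\dots,n_k$ of $n_0$ with sum at most $n_0B$, every $h\in\mathcal F$ that is correct on the first $n_i$ samples of each stream satisfies
$$\sum_in_ie_i(h)\le u.\tag{6}$$

Fix one of the at most $B^k$ size vectors. By Chebyshev's inequality, a hypothesis violating (6) makes at least $u/2$ mistakes on an independent copy of the sample with probability at least $1/2$. By Sauer's lemma, the two samples together admit at most $(2eB)^d$ mistake patterns. Swap each sample with its copy independently at random. A pattern with at least $u/2$ mistakes places all of them in the copy with probability at most $2^{-u/2}$. The claim thus fails with probability at most $2B^k(2eB)^d2^{-u/2}<0.01$.

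Condition on streams for which the claim holds. Let $n_i$ be the requested training sizes, and freeze the process if it aborts. By (6), each round increases $\sum_in_i$ by at most $u$ in expectation. Markov's inequality bounds the probability of aborting by $(kn_0+uT)/(n_0B)\le0.01$.

For each player, the quantity
$$\frac{n_0}{n_i}\exp\Big(\frac12\sum_{\tau'\le\tau}e_i(h_{\tau'})\Big),$$
evaluated after round $\tau$, is a supermartingale starting at $1$, because $(1-x/2)e^{x/2}\le1$. With probability at least $0.99$, all $k$ of these quantities end at most $100k$. If the algorithm also does not abort, then $\sum_\tau e_i(h_\tau)\le2\ln(100kB)\le\beta T$ for every $i$. $\square$

### A.2 Proof of Lemma 3.5

After a coordinatewise change of variables, we may assume that $\mathcal X$ is bounded. Partition it into dyadic cells of side $2^{-j}$, and put $\chi_i(j)=\sum_{\text{cells }E}D_i(E)^2$. Since $D_i$ has no atoms, $\chi_i(j)$ decreases to $0$. Let $\chi=\alpha^2/(128\ln(100k))$.

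Draw $\lceil\ln(100k)/\chi\rceil$ samples from each player. Choose the least $j\ge0$ at which the two items of every sample lie in different cells. Consider the last level at which $\chi_i>\chi$, if there is one. With probability at least $1-1/(100k)$, some sample of player $i$ has both items in one cell at that level, and hence at all coarser levels. So with probability at least $0.99$, the chosen level has $\chi_i(j)\le\chi$ for all $i$.

Write $G(x)=G(x,\xi)$, where $\xi$ is a random seed. Give each cell $E$ an independent seed $\xi_E$, and define $g(x)=G(x,\xi_E)$ for $x\in E$. Items in different cells use independent seeds, so
$$\mathbb E[\mathrm{err}_i(g)]\le\mathrm{err}_i(G)+\chi\le\mathrm{err}_i(G)+\alpha/8.$$
Changing $\xi_E$ changes $\mathrm{err}_i(g)$ by at most $2D_i(E)$. By McDiarmid's inequality, $\mathrm{err}_i(g)$ exceeds its mean by more than $\alpha/8$ with probability at most $\exp(-\alpha^2/(128\chi))=1/(100k)$. A union bound over the players finishes the proof. $\square$

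## B The VC Dimension in the Reduction Lemma

Suppose the class $\{f_{c,p}\}$ shatters $N\ge\Delta$ pairs. The scores of their items are determined by $c$ and by which of the equations
$$p(a)=b-j,\qquad j\in[H],$$
hold at those items. These are at most $2NH$ affine equations in the $\Delta$ coefficients of $p$.

The equations satisfied by a given $p$ define an affine subspace, and at most $\Delta$ of them suffice to define it. That subspace determines which equations hold: they are exactly the ones that hold on all of it. Therefore
$$2^N\le L\sum_{l\le\Delta}\binom{2NH}l\le L\Big(\frac{2eNH}\Delta\Big)^\Delta.$$
Since $L\le2^\Delta$, we get $2^{N/\Delta}\le4eH\,N/\Delta$. Hence $N\le C_0\Delta\ln(2H)$ for an absolute constant $C_0$. $\square$
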